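# Sharp Size Thresholds And Minimax Rates For Probabilistic Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a standard regression tree with $K$ leaves takes about $K$ observations. We determine what replaces this rule for smooth trees in high dimension, when the leaf weights are bounded and the amount of smoothing is fixed. For arbitrary input distributions, we compute the exact exponent of the minimax risk of Probabilistic Regression (PR) trees, Smooth Transition Regression trees, Soft trees and their forests, at every polynomial size. With $n$ observations, the risk jumps from 0 to its maximal value at $K=n^{1/\theta}$, where $\theta<1$ is the largest fraction of the entropy of one split that can be information about the input. Below this size, training and test errors agree uniformly over all trees and forests. For independent inputs, Gaussian PR trees remain learnable up to $\exp(n^{o(1)})$ leaves and no further. We obtain the exact logarithmic asymptotics of their risk, which are governed by a maximal correlation.

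## 1 Introduction

PR trees [2], Smooth Transition Regression (STR) trees [7] and Soft trees [13] spread each observation over all the leaves of a tree. Robustness to noise and to overfitting is one of the main arguments for doing so. The available theory does not show this benefit. Alkhoury et al. [2] obtain consistency of PR trees when $K(\log n)^9/n\to0$, by a counting argument that applies equally to standard trees and in which the amount of smoothing plays no role. They also point out the lack of comparable results for STR and Soft trees.

We ask how many leaves a smooth tree can afford, and what each size costs. We keep the leaf weights bounded, as they must be if they are to be read as predictions. The contributions are threefold: (1) for all three models and their forests, we find the exact minimax exponent at every size $K=n^\kappa$, with an all-or-nothing threshold at $\kappa=1/\theta>1$; (2) we deduce a generalization bound that holds for every fitting algorithm and covers trees with one leaf per observation; (3) for PR trees with independent inputs, we show that the threshold moves to $\log K=n^{o(1)}$ and we identify the rate. The results are statistical, and the estimators that attain the minimax rates are not computationally efficient.

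Section 2 reviews earlier work. Section 3 treats arbitrary inputs, Section 4 treats independent inputs, and Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2 Related Work

Seiller et al. [20] extend the consistency result of [2] to ensembles, with the same restriction on tree size for forests. Linero and Yang [15] prove nearly minimax rates over smoothness classes for Bayesian ensembles of soft trees, and Xu et al. [25] do so for optimal standard trees. Liu et al. [17] observe gains from smoothing a fitted forest. These works do not quantify the effect of a fixed amount of smoothing on the complexity of a tree.

Closer to our question, Golea et al. [11] bound the error of standard trees through an effective number of leaves, which is small when the data concentrate on few leaves. The risk bounds of Azran and Meir [4] for hierarchical mixtures of experts involve a sum over the experts. Akretche et al. [1] obtain a logarithmic dependence on the number of experts when the whole routing is $\epsilon$-locally private. Their bounds multiply the training error by $e^{2\epsilon}$, and in a tree $\epsilon$ can grow with the depth. Fathollah Pour and Ashtiani [9] show that added noise controls the covering numbers of composed classes. We know of no earlier matching upper and lower bounds that are sublinear in the number of leaves.

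Several of our tools are classical. We use Sibson's information radius [22, 6], the variational form of the strong converse exponent [3, 8], Feinstein's maximal codes [10], and sampling arguments from soft covering [12, 26] and Maurey's method [18]. The Gaussian case of Lemma B.1 is a one-dimensional instance of the isoperimetric comparison of [5]. Section 4 uses low-degree approximation [16] and the tensorization of maximal correlation [24], and is related to Fourier growth bounds for Boolean trees [23, 21]. A tree differs from a block code in that it may be very unbalanced, may query one noisy variable many times, and has a structure that must itself be learned. Our upper bounds show that none of this increases the exponent.

## 3 Smooth Trees With Arbitrary Inputs

Let $\mathbf X$ have law $\mu$ on $[0,1]^p$. We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=f(\mathbf X)+\varepsilon_Y,\qquad \varepsilon_Y\sim\mathcal N(0,\tilde\sigma^2)\text{ independent of }\mathbf X. \tag{1}$$

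Fix $\tilde\sigma>0$ and a smoothing level $\sigma>0$, and put $\beta=1/\sigma$. Let $F$ be either the standard normal distribution function $\Phi$ or the logistic one. A smooth tree is a function $\sum_k\gamma_k\Psi_k$, indexed by the leaves of a binary tree, from one of three families.

- **PR trees.** Recursive axis-aligned splits divide $\mathbb R^p$ into regions $\prod_j[a_{kj},b_{kj}]$ with nonempty interiors. For a noise vector with all $\sigma_j\ge\sigma$,
$$\Psi_k(\mathbf x)=\prod_{j=1}^p\left[F\Big(\frac{b_{kj}-x_j}{\sigma_j}\Big)-F\Big(\frac{a_{kj}-x_j}{\sigma_j}\Big)\right].$$
- **Soft trees.** Each internal node sends $\mathbf x$ to the left with probability $F(t-\mathbf w\cdot\mathbf x)$, for its own $t\in\mathbb R$ and $\|\mathbf w\|_1\le\beta$. The function $\Psi_k$ is the product of the branching probabilities on the path to leaf $k$.
- **STR trees.** These are Soft trees in which each $\mathbf w$ has one nonzero coordinate.

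For a given family, $\mathcal T_K$ is the set of trees with at most $K$ leaves and all $|\gamma_k|\le1$. Its convex hull $\mathcal E_K$ contains all forests of such trees. With $\|\cdot\|$ the norm of $L^2(\mu)$, the minimax risk of a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{\hat f}\sup_\mu\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|^2 .$$

We write $R_n(\mathcal C,\mu)$ when $\mu$ is fixed. The zero estimator shows that these risks are at most 1. Finally, set $v_p=\log(2p)$ for PR and STR trees and $v_p=p$ for Soft trees.

**Information carried by a split** A split defines a binary channel: for $a\in\{0,1\}$,

$$W_t(1|a)=1-W_t(0|a)=F(t-\beta a).$$

Let $V$ be a law for a pair $(A,B)\in\{0,1\}^2$. Write $H$ for the entropy of $B$, $I$ for the mutual information of $A$ and $B$, and $D=\mathbb E_V\log\frac{V(B|A)}{W_t(B|A)}$. For $r\ge2$, define

$$\theta_r=\sup_{t,V:\,H>0}\frac{I-rD}{H},\qquad \theta=\sup_{t,V:\,H>0,\ D=0}\frac IH. \tag{2}$$

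These numbers depend only on $F$ and $\sigma$. Informally, each level of a tree spends $H$ out of a budget $\log K$ and gains information $I$ about the input, so $\theta$ is a Shannon capacity per unit of output entropy.

**Proposition 1.** *One has $0<\theta\le\theta_r\le\theta_2<1$, and $\theta_r\to\theta$ as $r\to\infty$. If $F=\Phi$, then, with $z=1/(2\sigma^2)$ and $h_2$ the binary entropy in bits,*

$$1-h_2\big(\Phi(-\tfrac1{2\sigma})\big)\le\theta\le1-\frac z{e^z-1}\le\frac1{4\sigma^2}.$$

For example, $\sigma=1/2$ lies in the range searched in [2] when the inputs are uniform, and gives $0.36\le\theta\le0.69$.

**Effective number of leaves** The next result shows that the leaf distributions of all inputs are controlled by one distribution, whatever the shape of the tree.

**Proposition 2.** *Let $r\ge2$ and $\alpha=r/(r-1)$. For every tree with at most $K$ leaves there is a probability vector $Q$, with all $Q_k\ge1/(2K)$, such that*

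$$\sum_k\Psi_k(\mathbf x)^\alpha Q_k^{1-\alpha}\le2K^{\theta_r(\alpha-1)}\quad\text{for all }\mathbf x\in[0,1]^p.$$

Sampling a leaf from $Q$ and shortening its path at random gives a representation of all forests in one small dictionary.

**Proposition 3.** *Let $r\ge2$ and $0<\epsilon\le1$. There is a finite set of functions $\mathcal G$, with $\log|\mathcal G|\le v_p\exp\big(C\sqrt{\log(3K/\epsilon)}\big)$, such that each $f\in\mathcal E_K$ has a random $G\in\mathcal G$ satisfying*

$$|\mathbb EG(\mathbf x)-f(\mathbf x)|\le C\epsilon,\qquad \mathbb EG(\mathbf x)^2\le CK^{\theta_r}\epsilon^{2-r}\quad\text{for all }\mathbf x\in[0,1]^p.$$

*The constant $C$ depends only on $F$ and $\sigma$.*

**Minimax rates** Let $K$ and $p$ depend on $n$, and put $\kappa_n=\log K/\log n$. Define

$$\rho_{\mathcal E}(\kappa)=\sup_{r\ge2}\frac{2(1-\kappa\theta_r)}{r+2},\qquad \rho_{\mathcal T}(\kappa)=\max\{1-\kappa,\ \rho_{\mathcal E}(\kappa)\}.$$

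Both are nonnegative. By Proposition 1, they are positive exactly when $\kappa\theta<1$.

**Theorem 1.** *Consider PR, STR or Soft trees. Assume that $\kappa_n\to\kappa\in(0,\infty)$, $p/\log n\to\infty$ and $v_p=n^{o(1)}$. Then*

$$R_n(\mathcal T_K)=n^{-\rho_{\mathcal T}(\kappa)+o(1)},\qquad R_n(\mathcal E_K)=n^{-\rho_{\mathcal E}(\kappa)+o(1)}.$$

*Both risks tend to $0$ if $\kappa<1/\theta$, and both tend to $1$ if $\kappa>1/\theta$.*

Counting parameters gives the exponent $1-\kappa$. This is not the correct exponent once $\kappa>1/(2-\theta_2)$, a number smaller than 1. From that size on, a forest of arbitrarily many trees has the same exponent as a single tree.

The same threshold yields a guarantee that does not depend on how the tree is fitted, or on model (1).

**Corollary 1.** *Assume that $\kappa_n\to\kappa$ and $v_p=n^{o(1)}$, and let $r\ge2$ satisfy $\kappa\theta_r<1$. Uniformly over the laws of $(\mathbf X,Y)$ on $[0,1]^p\times[-1,1]$,*

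$$\mathbb E\sup_{f\in\mathcal E_K}\Big|\frac1n\sum_{i=1}^n\big(Y^{(i)}-f(\mathbf X^{(i)})\big)^2-\mathbb E\big(Y-f(\mathbf X)\big)^2\Big|\le n^{-(1-\kappa\theta_r)/r+o(1)}.$$

For $K=n$, the gap between training and test error is thus at most $n^{-(1-\theta_2)/2+o(1)}$. For standard trees of this size it need not tend to zero.

## 4 PR Trees With Independent Inputs

The lower bounds of Theorem 1 use inputs that form an error-correcting code, so that redundancy between the variables compensates for the smoothing. Without redundancy, far larger trees can be learned.

Let $\mu=\nu^{\otimes p}$, where $\nu$ is a fixed law with a density bounded away from zero on $[0,1]$, such as the uniform law. Let $U_1=X_1+\sigma Z$, with $Z$ an independent standard normal variable. The squared maximal correlation of $X_1$ and $U_1$ is

$$\lambda=\sup_g\frac{\operatorname{Var}\mathbb E[g(U_1)|X_1]}{\operatorname{Var}g(U_1)}\in(0,1).$$

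**Theorem 2.** *Consider PR trees with $F=\Phi$, and let $\mathcal C$ be $\mathcal T_K$ or $\mathcal E_K$. Assume that $p\ge\log K$ and $\log p=n^{o(1)}$.*

*(i) If $\kappa_n\to\infty$ and $\log K=n^{o(1)}$, then*

$$R_n(\mathcal C,\mu)=\lambda^{(1+o(1))\log n/\log\kappa_n}\longrightarrow0 .$$

*(ii) If $\log K\ge n^a$ for some $a>0$, then $\liminf_n R_n(\mathcal C,\mu)>0$.*

The upper bound in (i) does not use $p\ge\log K$. Under the same input law, the minimax risk of standard trees tends to 1 as soon as $K/n\to\infty$ (Section E).

## 5 Conclusion

A standard tree can afford about $n$ leaves. A smooth tree with bounded weights can afford $n^{1/\theta}$ leaves for arbitrary inputs, and a Gaussian PR tree can afford $\exp(n^{o(1)})$ leaves for independent inputs. Both thresholds are sharp in high dimension.

Two restrictions are necessary, as shown in Section E. With unconstrained weights, as in the least squares step of [2], the minimax risk of Gaussian PR trees is again at least of order $K/n$. When $p=o(\log n)$, the risk of bounded Gaussian PR trees is at most $n^{-1+o(1)}$ for every $K$.

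Our lower bounds may use split points outside $[0,1]$, which the model allows, while the upper bounds hold for every subclass. The exact exponents for split points restricted to $[0,1]$, and for $p\asymp\log n$, remain open.

## Broader Impact

The results are mathematical, and we foresee no direct societal consequences.

---

# Supplementary Material

## A Notation and technical lemmas

Constants $C$ may change from line to line and depend only on $F,\sigma,\tilde\sigma$ and, in Section D, on $\nu$.

A *sigmoid* is a function $F(t-\mathbf w\cdot\mathbf x)$ with $t\in[-\infty,\infty]$ and $\|\mathbf w\|_1\le\beta$. For PR and STR trees, $\mathbf w$ has one nonzero coordinate. Clipping $t$ at $\pm C\log(2/\delta)$ and rounding $(t,\mathbf w)$ shows that, for $\delta\le1$, the sigmoids have a $\delta$-net in supremum norm of log-cardinality at most

$$Cv_p\log(2/\delta). \tag{3}$$

In all three families, $\Psi_k$ is a product of at most $K$ nontrivial factors $h_j$ with values in $(0,1]$, and each $1-h_j$ is a sum of at most two sigmoids.

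The next three lemmas are standard. The second uses the information bound of [19].

**Lemma A.1.** *Let $|f|\le1$ and let $\mathcal N$ be a finite set of functions with values in $[-1,1]$. The least squares estimator over $\mathcal N$ satisfies*

$$\mathbb E\|\hat f-f\|^2\le4\min_{g\in\mathcal N}\|g-f\|^2+16(1+\tilde\sigma^2)\frac{\log|\mathcal N|}n.$$

*Proof.* Let $\Delta=g-f$, $L_g=(Y-g)^2-(Y-f)^2=\Delta^2-2\varepsilon_Y\Delta$ and $t=1/(4+4\tilde\sigma^2)$. Then $\mathbb Ee^{-tL_g}\le\mathbb Ee^{-t\Delta^2/2}\le e^{-t\|\Delta\|^2/4}$, because $t\Delta^2/2\le1$. Let $\bar L_g$ be the sample mean of $L_g$. Summing exponential moments over $g$ and applying Jensen's inequality gives

$$\mathbb E\max_g\big(\|g-f\|^2/4-\bar L_g\big)\le\frac{\log|\mathcal N|}{nt}.$$

Finally, $\mathbb E\bar L_{\hat f}\le\min_g\|g-f\|^2$. ∎

**Lemma A.2.** *Let $\varphi_1,\dots,\varphi_M$ be orthonormal in $L^2(\mu)$, let $\tau$ be uniform on $\{-1,1\}^M$, and put $P_\tau=M^{-1/2}\sum_i\tau_i\varphi_i$. Suppose that functions $f_\tau\in\mathcal C$ satisfy $\|f_\tau\|\le b$ and $\mathbb E\langle f_\tau,P_\tau\rangle\ge\epsilon$. Then*

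$$\sqrt{R_n(\mathcal C,\mu)}\ge\epsilon-\frac{b^2}{\tilde\sigma}\sqrt{\frac nM}.$$

*Proof.* Generate the sample from $f_\tau$. By projection, we may assume $\|\hat f\|\le b$. The mutual information $\mathcal I$ between $\tau$ and the sample is at most the average divergence from the sample law with $f=0$, hence at most $nb^2/(2\tilde\sigma^2)$. For fixed $\|g\|\le b$, Bessel's inequality gives $\mathbb Ee^{t\langle g,P_\tau\rangle}\le e^{t^2b^2/(2M)}$. The variational formula for relative entropy then yields, for $t>0$,

$$t\,\mathbb E\langle\hat f,P_\tau\rangle\le\mathcal I+t^2b^2/(2M).$$

Optimize in $t$ and use $\|f_\tau-\hat f\|\ge\langle f_\tau-\hat f,P_\tau\rangle$. ∎

**Lemma A.3.** *Let $h(x)=\mathbb P(x+\sigma'Z\in E)\in(0,1)$, with $Z$ standard normal, $E$ a Borel set and $\sigma'\ge\sigma$. Then $y=\sqrt{2\log(1/h)}$ is $\beta$-Lipschitz and $|(\log h)'|\le\beta y$.*

*Proof.* One has $(\log h)'=m/\sigma'$, where $m=\mathbb E[Z\,|\,x+\sigma'Z\in E]$. Jensen's inequality gives $e^{tm}\le e^{t^2/2}/h$ for all $t$, so $|m|\le y$. Also $yy'=-(\log h)'$. ∎

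## B Effective number of leaves

### B.1 Proof of Proposition 1

The inequalities $0<\theta\le\theta_r\le\theta_2\le1$ follow from (2). We will use the identity

$$-\mathbb E_V\log W_t(B|A)=H-I+D. \tag{4}$$

**Step 1: compactness.** Consider a sequence of pairs $(V,t)$ with $D/H\to0$ and $I/H\to c>0$. We show that $c\le\theta$ and $c<1$.

For a value $b$ of $B$, let $v=V(B=b)$ and $\bar g=\mathbb E_VW_t(b|A)$. Data processing and the comparison of relative entropy with Hellinger distance give

$$D\ge(\sqrt v-\sqrt{\bar g})^2. \tag{5}$$

Suppose that $H\to0$ along a subsequence, and take $b$ to be the rarer value. Then $v\to0$ and $H\sim v\log(1/v)$. By (5), eventually

$$\min_aW_t(b|a)\le2(v+D)\le v\log(1/v).$$

Since $\log F(x+\beta)/\log F(x)\to1$ as $x\to-\infty$, we get $\max_aW_t(b|a)\le v^{1-o(1)}$. Then (4) gives $H-I+D\ge(1-o(1))H$, so $I/H\to0$. This is a contradiction.

Hence $H$ stays away from zero. As $D\to0$, (5) forces $t$ to stay bounded. Any limit point has $D=0$ and $I/H=c$, so $c\le\theta$. It also has $H-I>0$ by (4), so $c<1$.

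If $\theta_2=1$, a maximizing sequence has $D/H\to0$ and $I/H\to1$, which we have excluded. Near-maximizers for $r\to\infty$ have $D/H\le1/r$ and $\liminf I/H\ge\lim\theta_r$. Thus $\lim\theta_r\le\theta$.

**Step 2: the Gaussian bounds.** The lower bound comes from $t=\beta/2$ and $A$ uniform.

For the upper bound, let $D=0$ and condition on $B=b$. By Lemma A.3, $y=\sqrt{2\log(1/W_t(b|A))}$ takes two values $y_0,y_1$ at distance at most $\beta$. Put $\Lambda_b(s)=\log\mathbb E[e^{sy^2/2}|B=b]$. Let $\pi$ be the mass of $y_1$ after tilting by $e^{sy^2/2}$. By Cauchy–Schwarz,

$$\Lambda_b''=\tfrac14\pi(1-\pi)(y_1^2-y_0^2)^2\le\tfrac{\beta^2}4\big((1-\pi)y_0^2+\pi y_1^2\big)=z\Lambda_b'.$$

Hence $\Lambda_b(1)\le\Lambda_b'(0)(e^z-1)/z$. Averaged over $b$, the quantity $\Lambda_b(1)=-\log V(B=b)$ gives $H$, and $\Lambda_b'(0)$ gives $H-I$. Therefore $I/H\le1-z/(e^z-1)\le z/2$. ∎

### B.2 Proof of Proposition 2

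The function of a node is the sum of the $\Psi_k$ below it. Its *gate* is the ratio of the function of its left child to its own.

**Lemma B.1.** *Every gate takes its values in an interval $[F(t-\beta),F(t)]$.*

*Proof.* This is immediate for Soft and STR trees. In a PR tree, suppose that the side $[a,b]$ in coordinate $j$ is cut at $c$. Write $u_a=F((a-x_j)/\sigma_j)$, and likewise $u_b,u_c$. The gate is $g=(u_c-u_a)/\Delta$, where $\Delta=u_b-u_a$.

Let $J=F'\circ F^{-1}$. This function is concave and vanishes at 0 and 1. Differentiating in $x_j$ gives $g'=-\psi(g)/\sigma_j$, where

$$\psi(y)=\frac{J(u_a+y\Delta)-(1-y)J(u_a)-yJ(u_b)}\Delta\ge0 .$$

It suffices to prove $\psi\le J$ on $[0,1]$, because $F^{-1}(g)$ is then $\beta$-Lipschitz in $x_j$.

In the logistic case, $J(y)=y(1-y)$ and $\psi=\Delta J\le J$. In the Gaussian case, $J''=-1/J$. Wherever $\psi>0$, we thus have $\psi''=-\Delta/J(u_a+y\Delta)\ge-1/\psi$. The function $\psi-J$ vanishes at 0 and 1. At a positive maximum it would have second derivative at least $1/J-1/\psi>0$, which is impossible. ∎

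Define $q>1$ by $1/q=1-\theta_r/r$.

**Step 1: one split.** For a law $\pi$ on $\{0,1\}$, set $N_b=(\sum_a\pi(a)W_t(b|a)^\alpha)^{1/\alpha}$ and $S=N_0^q+N_1^q$. We claim that $S\le1$.

Define $V$ by $V(b)=N_b^q/S$ and $V(a|b)=\pi(a)W_t(b|a)^\alpha/N_b^\alpha$. By (4),

$$I\le\mathbb E_V\log\frac{V(A|B)}{\pi(A)}=\alpha\,(I-H-D-\mathbb E_V\log N_B).$$

Thus $\mathbb E_V\log N_B\le(I-rD)/r-H\le-H/q$. It follows that $\log S=H+q\,\mathbb E_V\log N_B\le0$.

By Lemma B.1, a gate $g$ is pointwise a convex combination of $W_t(1|0)$ and $W_t(1|1)$. Given a law $\mu'$, let $\pi$ be the $\mu'$-average of the coefficients. Convexity of $x^\alpha$ gives

$$\|g\|_{L^\alpha(\mu')}^q+\|1-g\|_{L^\alpha(\mu')}^q\le N_1^q+N_0^q\le1. \tag{6}$$

**Step 2: a Kraft inequality.** At a node with function $\Psi$, apply (6) with $d\mu'\propto\Psi^\alpha d\mu$. It shows that splitting the node cannot increase the sum of the $q$-th powers of the $L^\alpha(\mu)$ norms. So $\sum_k\|\Psi_k\|_{L^\alpha(\mu)}^q\le1$ for every $\mu$. By Hölder's inequality,

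$$\sum_k\|\Psi_k\|_{L^\alpha(\mu)}\le K^{\theta_r/r}. \tag{7}$$

**Step 3: duality.** As $\mu$ varies, the vectors with entries $c_k=\int\Psi_k^\alpha d\mu$ form a compact convex set with positive coordinates. Choose $c$ maximizing $S_*=\sum_kc_k^{1/\alpha}$. Moving toward the point mass at $\mathbf x$, the first-order condition reads

$$\sum_kc_k^{1/\alpha-1}\Psi_k(\mathbf x)^\alpha\le S_*.$$

With $Q_k^0=c_k^{1/\alpha}/S_*$, this and (7) give

$$\sum_k\Psi_k(\mathbf x)^\alpha(Q_k^0)^{1-\alpha}\le S_*^\alpha\le K^{\theta_r(\alpha-1)}.$$

Take $Q$ to be the average of $Q^0$ and the uniform law on the leaves. This costs at most a factor $2^{\alpha-1}\le2$. ∎

### B.3 Proof of Proposition 3

For a forest, first draw a tree according to its convex weight. It then suffices to treat one tree, provided that $\mathcal G$ does not depend on it. Put $\eta=\epsilon/(3K)$ and $L=\log(1/\eta)\ge1$.

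**Step 1: shortening a path.** For every real $z$,

$$F(z+\beta)\le e^{C\sqrt L}F(z)+\eta/2. \tag{8}$$

In the logistic case this follows from $(\log F)'\le1$. In the Gaussian case, either $z+\beta\le-\sqrt{2L}$ and $\Phi(z+\beta)\le\eta/2$, or $(\log\Phi)'\le1+\beta+\sqrt{2L}$ on $[z,\infty)$.

If $\max\Psi_k<\eta$, set $\widetilde\Psi_k=0$. Otherwise write $\Psi_k=\prod_j(1-u_j)$ and $\bar u_j=\max u_j$. At a maximizer $\mathbf x_0$ of $\Psi_k$, we have $\sum_ju_j(\mathbf x_0)\le L$. By (8),

$$\sum_j\bar u_j\le\Lambda:=Le^{C\sqrt L}+1.$$

Draw independent Bernoulli variables $B_j$ with means $\pi_j=\min(1,2\Lambda\bar u_j+\eta)$, and form

$$\prod_j(1-B_ju_j/\pi_j).$$

The factors lie in $[0,1]$ and the product has mean $\Psi_k$. If $\pi_j<1$, then $u_j\le1/2$, and the $j$-th factor has second moment at most

$$(1-u_j)^2+\bar u_j/(2\Lambda)\le(1-u_j)^2(1+2\bar u_j/\Lambda).$$

The product therefore has second moment at most $e^2\Psi_k^2$.

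The number $N=\sum_jB_j$ has mean at most $3\Lambda^2$. Hence $\mathbb Ee^N\le e^{6\Lambda^2}$ and $\mathbb P(N>7\Lambda^2)\le\eta$. Let $\widetilde\Psi_k$ be the product if $N\le7\Lambda^2$, and zero otherwise. For every leaf we now have, pointwise,

$$|\mathbb E\widetilde\Psi_k-\Psi_k|\le\eta,\qquad\mathbb E\widetilde\Psi_k^\alpha\le e^2\Psi_k^\alpha.$$

**Step 2: sampling a leaf.** Independently draw $k$ from the law $Q$ of Proposition 2, and put $Z=\widetilde\Psi_k/Q_k$. Then $|\mathbb E[\gamma_kZ]-f|\le\epsilon$ and $\mathbb EZ^\alpha\le2e^2K^{\theta_r(\alpha-1)}$.

Set $T=K^{\theta_r}\epsilon^{1-r}$ and $G_0=\gamma_k\min(Z,T)$. Since $(r-1)(\alpha-1)=1$,

$$\mathbb E(Z-T)_+\le T^{1-\alpha}\mathbb EZ^\alpha\le2e^2\epsilon,\qquad \mathbb EG_0^2\le T^{2-\alpha}\mathbb EZ^\alpha\le2e^2K^{\theta_r}\epsilon^{2-r}.$$

**Step 3: rounding.** The function $G_0$ is specified by $\gamma_k\in[-1,1]$, $Q_k\in[1/(2K),1]$ and at most $7\Lambda^2$ pairs $(u_j,\pi_j)$ with $\pi_j\ge\eta$. Two such specifications of equal length that agree within $\delta$ give functions within $CK^2\Lambda^2\delta/\eta^2$ of each other.

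By (3), all possible $G_0$, over all trees, have an $\epsilon$-net $\mathcal G$ in supremum norm with

$$\log|\mathcal G|\le C\Lambda^2v_p\log(\Lambda/\eta)\le v_pe^{C\sqrt L}.$$

Round $G_0$ to this net. As $\epsilon^2\le K^{\theta_r}\epsilon^{2-r}$, both bounds survive with larger constants. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Upper bounds

Fix $r\ge2$ with $\kappa\theta_r<1$. Apply Proposition 3 with $\epsilon=(K^{\theta_r}/n)^{1/(r+2)}$, and put $m=\lceil K^{\theta_r}\epsilon^{-r}\rceil=\lceil n\epsilon^2\rceil$. The average of $m$ independent copies of $G$ has mean squared error at most $C\epsilon^2$ at every $\mathbf x$.

Let $\mathcal N$ consist of all averages of $m$ elements of $\mathcal G$, clipped to $[-1,1]$. This set does not depend on $\mu$, and it is a $C\epsilon$-net of $\mathcal E_K$ in every $L^2(\mu)$. Since $\log|\mathcal N|\le mn^{o(1)}$, Lemma A.1 gives $R_n(\mathcal E_K)\le\epsilon^2n^{o(1)}$. Optimizing over $r$, and using the bound 1 when no such $r$ exists, gives

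$$R_n(\mathcal T_K)\le R_n(\mathcal E_K)\le n^{-\rho_{\mathcal E}(\kappa)+o(1)}.$$

Next consider two trees with the same shape and, for PR trees, the same splitting variables. If their weights and the sigmoids attached to their splits agree within $\delta$, the trees differ by at most $3K^2\delta$. There are at most $4^K$ shapes. By (3), $\mathcal T_K$ has a uniform $1/n$-net of log-cardinality at most $CKv_p\log(Kn)$. Lemma A.1 gives $R_n(\mathcal T_K)\le n^{\kappa-1+o(1)}$.

### C.2 Lower bounds

Let $\rho$ be $\rho_{\mathcal T}(\kappa)$ or $\rho_{\mathcal E}(\kappa)$, according to the class, and fix $\rho'\in(\rho,1)$. We show that the risk is eventually at least $n^{-\rho'}/4$.

The trees below use gates $F(t-\beta x_j)$ and never repeat a variable on a path. They therefore belong to all three families.

**Step 1: choice of splits.** Consider the convex cone generated by the vectors

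$$(H,\ I+u,\ D+u/2).$$

Here $(V,t)$ ranges over the pairs with $H>0$, with $0\le u\le H-I$ for trees and $u\ge0$ for forests. We claim that the cone meets the open convex set

$$\{z\in\mathbb R^3:\ z_1<\kappa,\ z_2>1-\rho',\ z_3<\rho'/2\}.$$

Otherwise, separation gives $a,b,c\ge0$, not all zero, such that for every generator

$$aH-b(I+u)+c(D+u/2)\ge0,\qquad a\kappa+c\rho'/2\le b(1-\rho').$$

The second inequality forces $b>0$, so take $b=1$. It then reads $(1+c/2)\rho'\le1-a\kappa$.

If $c\ge2$, taking $u=0$ gives $a\ge\theta_c$. Hence $\rho'\le\rho$, a contradiction. For forests, letting $u\to\infty$ shows that $c\ge2$.

For trees with $c=2s<2$, taking $u=H-I$ gives $a\ge1-s+s\theta_2$. Then

$$(1+s)\rho'\le(1-s)(1-\kappa)+s(1-\kappa\theta_2)\le(1+s)\rho,$$

again a contradiction.

We thus have finitely many triples $(V_l,t_l,u_l)$ and weights $w_l>0$ whose weighted sums $\bar H,\bar I,\bar D,\bar u$ satisfy

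$$\bar H<\kappa,\qquad\bar I+\bar u>1-\rho',\qquad\bar D+\bar u/2<\rho'/2. \tag{9}$$

For trees, we also have $\bar u\le\bar H-\bar I$.

**Step 2: a code.** Take $\lfloor w_l\log n\rfloor$ copies of each $(V_l,W_{t_l})$. Let $\mathbf V$ and $\mathbf W$ be the product law and the product channel, on words of length $d=O(\log n)$.

Fix a small $\delta\in(0,1/2)$. Call a pair $(\mathbf a,\mathbf b)$ of positive $\mathbf V$-mass *typical* if the base-$n$ logarithms of

$$1/\mathbf V(\mathbf b),\qquad1/\mathbf V(\mathbf b|\mathbf a),\qquad1/\mathbf W(\mathbf b|\mathbf a)$$

are within $\delta$ of $\bar H$, $\bar H-\bar I$ and $\bar H-\bar I+\bar D$ respectively. By (4) and the law of large numbers, typical pairs have mass at least $1-\delta/2$ for large $n$.

Choose a maximal family of words $\mathbf a_1,\dots,\mathbf a_m$ and disjoint sets $\mathcal B_1,\dots,\mathcal B_m$ such that each $\mathbf b\in\mathcal B_i$ is typical with $\mathbf a_i$ and $\mathbf V(\mathcal B_i|\mathbf a_i)\ge1-\delta$. The words are distinct because $\delta<1/2$.

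By maximality, for every $\mathbf a$, the outputs typical with $\mathbf a$ that lie outside $\bigcup_i\mathcal B_i$ have conditional mass less than $1-\delta$. So $\bigcup_i\mathcal B_i$ has marginal mass at least $\delta/2$. By typicality, each $\mathcal B_i$ has marginal mass at most $n^{-\bar I+2\delta}$. Using typicality again, we obtain for large $n$

$$m\ge n^{\bar I-3\delta},\qquad\sum_i|\mathcal B_i|\le n^{\bar H+\delta},\qquad|\mathcal B_i|\ge n^{\bar H-\bar I-2\delta}, \tag{10}$$

and $\mathbf W(\mathbf b|\mathbf a_i)\ge n^{-(\bar H-\bar I+\bar D)-\delta}$ for $\mathbf b\in\mathcal B_i$.

Build a tree that splits on $x_j$ at level $j\le d$, using the $j$-th channel of $\mathbf W$. Stop a branch, with weight zero, when it leads to no word of $\bigcup_i\mathcal B_i$. This *code tree* has at most $1+dn^{\bar H+\delta}$ leaves. When $(x_1,\dots,x_d)=\mathbf a$, the leaf $\mathbf b$ has probability $\mathbf W(\mathbf b|\mathbf a)$.

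**Step 3: selecting a word and a sign.** Choose integers $s\to\infty$ with $s=o(p/\log n)$, and put $\ell=\lceil(1+\kappa)\log n/\log s\rceil$. Then $\ell=o(\log n)$ and $d+2s\ell\le p$ for large $n$.

Let $m'=\lceil n^{\bar u-2\delta}\rceil$. For small $\delta$, both $m$ and $m'$ are at most $s^\ell$. Label the indices $i\le m$ by distinct words $(i_1,\dots,i_\ell)$ over $\{1,\dots,s\}$, and do the same for the indices $j\le m'$.

To define $\mu$, draw $N$ uniformly from $\{1,\dots,m\}$ and set the coordinates as follows.

- The first $d$ coordinates equal $\mathbf a_N$.
- For $l\le\ell$ and $c\le s$, a coordinate $z_{l,c}$ equals $1$ if $N_l=c$ and $1/2$ otherwise.
- Another $s\ell$ coordinates $z'_{l,c}$ are independent fair bits.
- All remaining coordinates are zero.

Put $S_j=\prod_l(2z'_{l,j_l}-1)$. The $M=mm'$ functions $\varphi_{ij}=\sqrt m\,\mathbb 1_{\{N=i\}}S_j$ are orthonormal in $L^2(\mu)$.

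A split at $1/2$ with weights $\mp1$ computes $\chi(z)=2F(\beta(z-1/2))-1$. Here $\chi(1/2)=0$ and $\chi(1)=-\chi(0)=:c_0>0$. A complete subtree of depth $2\ell$ with weights $\pm1$ therefore computes, $\mu$-almost surely,

$$\prod_{l\le\ell}\chi(z_{l,i_l})\chi(z'_{l,j_l})=c_0^{2\ell}\,\mathbb 1_{\{N=i\}}S_j. \tag{11}$$

**Step 4: the hypotheses.** Put $\omega=n^{-\bar D-3\delta}/(2m')$.

For trees, (10) and $\bar u\le\bar H-\bar I$ give $m'\le|\mathcal B_i|$. Divide $\mathcal B_i$ into $m'$ parts $\mathcal B_{ij}$, each of size at least $|\mathcal B_i|/(2m')$. Then $\mathbf W(\mathcal B_{ij}|\mathbf a_i)\ge\omega$. Below each leaf in $\mathcal B_{ij}$, attach the subtree (11), with its weights multiplied by $\tau_{ij}\omega/\mathbf W(\mathcal B_{ij}|\mathbf a_i)$.

For forests, average $m'$ trees. In the $j$-th, attach (11) below every leaf of $\mathcal B_i$, with multiplier $\tau_{ij}m'\omega/\mathbf W(\mathcal B_i|\mathbf a_i)$.

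In both cases all weights lie in $[-1,1]$. Each tree has at most $(1+dn^{\bar H+\delta})4^\ell\le K$ leaves, for small $\delta$ and large $n$. In $L^2(\mu)$, the resulting function is

$$\omega c_0^{2\ell}\sum_{i,j}\tau_{ij}\mathbb 1_{\{N=i\}}S_j=\epsilon_0P_\tau,\qquad\epsilon_0=\omega c_0^{2\ell}\sqrt{m'}\ge n^{-\bar D-\bar u/2-4\delta}.$$

Moreover, $M\ge n^{\bar I+\bar u-5\delta}$. Let $\epsilon=n^{-\rho'/2}$. By (9), for small $\delta$ we have $\epsilon_0\ge\epsilon$ and $n\epsilon^2/M\to0$. Scale the weights down to obtain $f_\tau=\epsilon P_\tau$. Lemma A.2 with $b=\epsilon$ shows that the risk is at least $\epsilon^2/4$ for large $n$.

**Step 5: above the threshold.** Suppose that $\kappa\theta>1$. Choose one pair $(V,t)$ with $D=0$, and a weight such that $\bar H<\kappa$ and $\bar I>1$. In Step 2 we now have $\mathbf W(\mathcal B_i|\mathbf a_i)\ge1-\delta$, and $m/n\to\infty$ for small $\delta$.

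Let $\mu$ be uniform on the words $\mathbf a_i$, padded with zeros, and let $\varphi_i=\sqrt m\,\mathbb 1_{\{\mathbf a_i\}}$. Give weight $\tau_i$ to the leaves of the code tree in $\mathcal B_i$. Then

$$\mathbb E\langle f_\tau,P_\tau\rangle=\frac1m\sum_i\mathbf W(\mathcal B_i|\mathbf a_i)\ge1-\delta.$$

Lemma A.2 with $b=1$ gives $\liminf R_n(\mathcal T_K)\ge(1-\delta)^2$. Letting $\delta\to0$ completes the proof of Theorem 1. ∎

### C.3 Proof of Corollary 1

Let $\xi_i$ be independent random signs. The map $z\mapsto(y-z)^2-y^2$ vanishes at zero and is 4-Lipschitz on $[-1,1]$. By symmetrization and the contraction principle [14, Theorem 4.12], the quantity to be bounded is at most

$$n^{-1/2}+\frac{16}n\,\mathbb E\sup_{f\in\mathcal E_K}\Big|\sum_i\xi_if(\mathbf X^{(i)})\Big|.$$

Condition on the inputs, and apply Proposition 3 with $\epsilon=(K^{\theta_r}/n)^{1/r}$. Write $|g|_n^2=\sum_ig(\mathbf X^{(i)})^2$. For every $f$, the associated $G$ satisfies $\mathbb E|G|_n\le Cn\epsilon$. Hence

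$$\Big|\sum_i\xi_if(\mathbf X^{(i)})\Big|\le Cn\epsilon\Big(1+\max_{g\in\mathcal G,\ |g|_n>0}\frac{|\sum_i\xi_ig(\mathbf X^{(i)})|}{|g|_n}\Big).$$

The maximum has expectation at most $\sqrt{2\log(2|\mathcal G|)}=n^{o(1)}$. ∎

## D Proof of Theorem 2

We have $\lambda>0$ because $X_1$ and $U_1$ are correlated. The conditional laws of $U_1$ given $X_1=x$ share a common component, of some mass $c>0$. When that component is drawn, $U_1$ carries no information on $X_1$. By symmetry of maximal correlation, $\lambda\le1-c$.

### D.1 Upper bound

Fix $\delta\in(0,1)$ and set

$$\ell=\lfloor(1-\delta)\log n/\log\kappa_n\rfloor,\qquad\epsilon^2=\lambda^{\ell+1},\qquad d=\log(K/\epsilon^2).$$

Then $\ell\to\infty$, $\ell=o(\log n)$, $\epsilon=n^{-o(1)}$ and $d\sim\log K$. We treat one tree. For a forest, one first draws a tree, as in Section B.3.

**Step 1: removing high-order interactions.** Let $Q_k=\int\Psi_kd\mu$. Obtain $f'$ from $f$ by setting $\gamma_k=0$ whenever $Q_k<e^{-d}$. As $|f-f'|\le1$, we have $\|f-f'\|^2\le Ke^{-d}=\epsilon^2$.

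One has $f'(\mathbf X)=\mathbb E[g(\mathbf U)|\mathbf X]$, where $U_j=X_j+\sigma_jZ_j$ and $g$ is a standard tree with $|g|\le1$. This conditional expectation is a tensor product of one-dimensional operators. Each fixes constants and maps centered functions to centered functions with norm at most $\sqrt\lambda$. The case $\sigma_j>\sigma$ is covered because it only adds independent noise.

The Hoeffding component of $g$ indexed by a set $S$ of variables is thus mapped to that of $f'$, and contracted by $\lambda^{|S|/2}$. Let $\Pi$ project on the components with $|S|\le\ell$. We obtain $\|f'-\Pi f'\|\le\epsilon$.

**Step 2: one leaf.** Let $h$ be as in Lemma A.3, with $\nu$-mean $m$. The function $y$ is $\beta$-Lipschitz and its minimum on $[0,1]$ is at most $\sqrt{2\log(1/m)}$. So $|(\log h)'|\le C\sqrt{\log(e/m)}$ on $[0,1]$. Integrating near a maximizer of $h$, and using the lower bound on the density of $\nu$, gives

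$$\max_{[0,1]}h\le Cm\sqrt{\log(e/m)}. \tag{12}$$

Take a leaf with $Q_k\ge e^{-d}$, and write $\Psi_k=\prod_{j\le p}h_j(x_j)$. Put

$$m_j=\int h_jd\nu,\qquad e_j=h_j/m_j-1,\qquad\pi_j=\min\{1,\ \max(1-h_j)+1/p\}.$$

Then $\Psi_k/Q_k=\prod_j(1+e_j)$ and $\sum_j(1-m_j)\le\sum_j\log(1/m_j)\le d$. We claim that

$$\sum_j\|e_j\|^2/\pi_j\le Cd,\qquad\sum_j\pi_j\le\Lambda:=Cd\log(2p). \tag{13}$$

If $m_j\le1/2$, then $\pi_j\ge1/2$, and (12) gives $\|e_j\|^2\le\max h_j/m_j\le C\log(1/m_j)$. If $m_j>1/2$, then

$$\|e_j\|^2\le4\int(1-h_j)^2d\nu\le4\pi_j(1-m_j).$$

This proves the first bound. For the second, apply (12) to $1-h_j$, distinguishing whether $1-m_j\ge p^{-2}$ or not. This gives $\max(1-h_j)\le C(1-m_j)\log(2p)+C/p$, which we sum over $j$.

**Step 3: sampling.** Draw $k\sim Q$, and then independent Bernoulli variables $B_j$ with means $\pi_j$. Set $G=0$ if $Q_k<e^{-d}$, and otherwise

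$$G=\gamma_k\sum_{|S|\le\ell}\ \prod_{j\in S}\frac{B_je_j}{\pi_j}.$$

Then $\mathbb EG=\Pi f'$. Orthogonality and (13) give

$$\mathbb E\|G\|^2\le\sum_{i\le\ell}\frac{(Cd)^i}{i!}\le\Big(\frac{eCd}\ell\Big)^\ell=:v.$$

Since $d/\ell=O(\kappa_n\log\kappa_n)$, we have $v\le n^{1-\delta+o(1)}$.

Average $m=\lceil v/\epsilon^2\rceil$ independent copies of $G$. By Markov's inequality, some realization is within $\sqrt3\,\epsilon$ of $\Pi f'$ and has at most $3m\Lambda$ nonzero Bernoulli variables in total.

Such an average is specified by $m$ weights and at most $3m\Lambda$ retained factors. Each factor is given by its copy, its coordinate, the function $h_j$, and the numbers $m_j\in[e^{-d},1]$ and $\pi_j\in[1/p,1]$. Changing the functions and numbers by at most $\eta$ changes the average by at most $\eta(2pe^d)^{C\ell}$ in supremum norm. By (3), these averages have an $\epsilon$-net of log-cardinality at most

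$$m\,(d\log2p)^C\le n^{1-\delta+o(1)}.$$

Clip the net to $[-1,1]$ and apply Lemma A.1. This gives

$$R_n(\mathcal E_K,\mu)\le C\lambda^{\ell+1}+n^{-\delta+o(1)}.$$

The first term dominates. As $\delta$ is arbitrary, the upper bound in (i) follows.

### D.2 Lower bound

Step functions are dense in $L^2$ of the law of $U_1$. We can therefore partition $\mathbb R$ into a fixed number $s\ge3$ of intervals such that the interval $[U_1]$ containing $U_1$ has squared maximal correlation $\lambda'$ with $X_1$, with $\lambda'$ as close to $\lambda$ as desired.

The corresponding conditional expectation operator has finite rank. So there are centered, unit-variance functions $\varphi(X_1)$ and $\chi([U_1])$ with

$$\mathbb E\big[\varphi(X_1)\,\big|\,[U_1]\big]=\sqrt{\lambda'}\,\chi([U_1]).$$

Take all $\sigma_j=\sigma$ and $d=\lfloor\log K/\log s\rfloor\le p$. For an integer $\ell\le d$, consider the $M=\binom d\ell$ subsets $S\subset\{1,\dots,d\}$ of size $\ell$. The products $\varphi_S=\prod_{j\in S}\varphi(X_j)$ are orthonormal, and so are the products $\chi_S=\prod_{j\in S}\chi([U_j])$. Define

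$$T_\tau=M^{-1/2}\sum_S\tau_S\chi_S,\qquad f_\tau(\mathbf X)=\mathbb E[\operatorname{sign}(T_\tau)\,|\,\mathbf X].$$

The function $\operatorname{sign}(T_\tau)$ is constant on the cells of a grid with $s^d\le K$ cells, so $f_\tau\in\mathcal T_K$. By independence of the coordinates,

$$\mathbb E\langle f_\tau,P_\tau\rangle=(\lambda')^{\ell/2}\,\mathbb E|T_\tau|.$$

Let $c_4=\mathbb E\chi^4$. We have $\mathbb ET_\tau^2=1$ and

$$\mathbb ET_\tau^4\le\frac3{M^2}\sum_{S,S'}c_4^{|S\cap S'|}\le3(1+c_4\ell/d)^\ell.$$

The last step expands $(1+c_4)^{|S\cap S'|}$ over subsets of $S$, and uses that a uniform $S'$ contains $i$ given elements with probability at most $(\ell/d)^i$. Hölder's inequality gives $\mathbb E|T_\tau|\ge(\mathbb ET_\tau^4)^{-1/2}$. Lemma A.2 with $b=1$ then yields

$$\sqrt{R_n(\mathcal T_K,\mu)}\ge\frac1{\sqrt3}\Big(\frac{\lambda'}{1+c_4\ell/d}\Big)^{\ell/2}-\frac1{\tilde\sigma}\sqrt{\frac nM}. \tag{14}$$

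In case (i), take $\ell=\lceil(1+\delta)\log n/\log\kappa_n\rceil$. Eventually $d/\ell\ge\kappa_n$, so $M\ge(d/\ell)^\ell\ge n^{1+\delta}$. The first term of (14) is $(\lambda')^{(1+o(1))\ell/2}=n^{-o(1)}$, and it dominates the second. Letting $\delta\to0$ and $\lambda'\to\lambda$ proves the lower bound.

In case (ii), take $\ell=\lceil2/a\rceil$. Then $n/M\to0$, while the first term of (14) stays bounded away from zero. ∎

## E Role of the assumptions

**Standard trees.** In the setting of Section 4, cut the first coordinate into $K$ intervals of equal mass. Apply Lemma A.2 to their normalized indicators, with $f_\tau=P_\tau$. The square root of the minimax risk is at least $1-\tilde\sigma^{-1}\sqrt{n/K}$.

**Unconstrained weights.** The $K$ leaf functions of a Gaussian PR tree are linearly independent on $[0,1]^p$, by analyticity and injectivity of Gaussian convolution. Orthonormalize them under the uniform law. Lemma A.2 with $f_\tau=\epsilon P_\tau$ and $\epsilon=\frac{\tilde\sigma}2\sqrt{K/n}$ gives a minimax risk of at least $\tilde\sigma^2K/(16n)$ over their span.

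**Low dimension.** A Gaussian PR tree or forest with weights in $[-1,1]$ is the convolution of $\mathcal N(0,\sigma^2\mathrm{Id})$ with a function bounded by 1. Its derivatives of order $\ell$ along unit directions are therefore at most $\beta^\ell\sqrt{\ell!}$ in absolute value.

Take $\ell=\lceil\log n\rceil$ and suppose that $p=o(\log n)$. The Taylor polynomial of degree $\ell-1$ at the center of the cube has error at most $(e\beta^2p/(4\ell))^{\ell/2}\le1/n$ for large $n$. These polynomials are bounded by 2 and lie in a space of dimension at most $\binom{p+\ell}p=n^{o(1)}$. They thus have a uniform $1/n$-net of log-cardinality $n^{o(1)}$. Lemma A.1 gives a risk of at most $n^{-1+o(1)}$ for every $K$.
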